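\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{A short proof of the inconsistency of\\ Bayesian nonparametric principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian nonparametric principal component analysis (BNP-PCA) infers the number $K$ of principal components of $D$-dimensional data with an Indian buffet process prior. Elvira, Chainais and Dobigeon showed that, for a fixed parameter of this process, the posterior of $K$ cannot concentrate on any value below $D$ and keeps some mass at $D$. This paper gives a half-page proof of their theorem. The rows of the latent binary matrix are summed out exactly, which writes the posterior probability of $K=k$ as $1/k!$ times the integral of a product of $k$ factors. Each factor is bounded below by a positive constant, and the theorem follows. The resulting bound is explicit and holds for every sample size and every dataset. The same identity strengthens their second theorem: for any i.i.d.\ signal in white Gaussian noise of known variance, the posterior concentrates on $K=D$ almost surely.
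\end{abstract}

\section{Introduction}\label{sec:intro}

Reducing the dimension of a dataset requires a decision on how many dimensions to keep. Principal component analysis (PCA) ranks the directions of the observation space but leaves this decision to the user. In the probabilistic formulation of \citet{tipping1999}, it becomes a model selection problem. \citet{elvira2017} addressed it with BNP-PCA, where an Indian buffet process (IBP) decides which vectors of a random orthonormal basis each observation uses. Their main theoretical result, Theorem~1 of their paper, is negative. When the IBP parameter is fixed, the posterior does not concentrate on any dimension smaller than the ambient one, whatever the data.

Results of this kind were first obtained for mixture models. \citet{miller2013,miller2014} proved that Dirichlet and Pitman--Yor process mixtures are inconsistent for the number of components, and traced this to clusters made of a single observation. \citet{yang2019} gave finite-sample lower bounds on the ratios of consecutive posterior probabilities. More recently, \citet{ascolani2026} obtained the growth rate of the number of clusters in a class of Dirichlet process mixtures. These works concern partitions. For BNP-PCA, the only proof we know is the original one \citep[Appendix~F]{elvira2017}, which adapts the method of Miller and Harrison.

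That proof compares binary matrices two at a time. One lemma bounds the worst ratio of prior probabilities when a row with a single nonzero entry is added. A second lemma bounds the corresponding ratio of marginal likelihoods. The comparison is then averaged over the position of the entry, and the preimages of each enlarged matrix are counted. Two further computations give the two assertions of the theorem.

This paper replaces the comparison by an identity. In a partition, a new cluster takes its members from the old ones, which is why Miller and Harrison need to match and count configurations. The rows of an IBP matrix do not compete in this way, and in BNP-PCA they act on orthogonal directions. Given the basis and the noise level, the sum over all matrices with $k$ rows is therefore a product of $k$ sums over one row. This removes both lemmas, the insertion map and the counting, and a single inequality gives both assertions.

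Two ingredients are inherited. The role of singletons is due to Miller and Harrison, and the lower bound of a Gaussian likelihood ratio by its prefactor is already used by \citet{elvira2017}. The contribution here is the product formula \eqref{eq:product} and its use.

Section~\ref{sec:prelim} recalls the IBP and Section~\ref{sec:model} the model. Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is Appendix~\ref{app:main}, which does not use the other two appendices. Table~\ref{tab:symbols} lists the notation.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$N$, $D$ & sample size and ambient dimension, both at least $1$\\
$K$ or $K_N$ & number of active components\\
$\bz_j$, $\bp_j$, $\delta_j^2$ & binary row, direction and scale of component $j$\\
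$\alpha$ & IBP parameter, fixed and positive\\
$\nu$ & prior distribution of each scale\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:symbols}
\end{table}

\section{Preliminaries}\label{sec:prelim}

For a row $\bz\in\{0,1\}^N$ with $m\geq1$ ones, let
\[
w(\bz)=\frac{(m-1)!\,(N-m)!}{N!}.
\]
In particular, each of the $N$ rows with a single one has weight $1/N$.

The IBP \citep{gg2011} is a distribution on finite unordered collections of nonzero rows. It gives to $\{\bz_1,\dots,\bz_k\}$ a probability proportional to $\prod_j\alpha w(\bz_j)/\prod_h K_h!$, where the $K_h$ are the multiplicities of the distinct rows. Following \citet{broderick2013}, we list the rows in uniformly random order to form a matrix $\bZ$. There are $k!/\prod_hK_h!$ distinct orders, so
\begin{equation}\label{eq:ibp}
\Prob\big[K=k,\ \bZ=(\bz_1,\dots,\bz_k)\mid\alpha\big]\ \propto\ \frac1{k!}\prod_{j=1}^k\alpha\,w(\bz_j),
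\end{equation}
with a constant that depends only on $N$ and $\alpha$.

\section{The BNP-PCA model}\label{sec:model}

This section restates the model of \citet{elvira2017}.

\subsection{Latent factor model}

The columns of the data matrix $\bY_N=[\by_1,\dots,\by_N]$ are modelled as
\begin{equation}\label{eq:model}
\by_n=\sum_{j=1}^K z_{j,n}\,x_{j,n}\,\bp_j+\mathbf e_n ,
\end{equation}
where $\bP=[\bp_1,\dots,\bp_D]$ is an orthonormal basis of $\mathbb R^D$. Given the parameters, the coefficients $x_{j,n}\sim\mathcal N(0,\delta_j^2\sigma^2)$ and the noise vectors $\mathbf e_n\sim\mathcal N(0,\sigma^2\mathbf I_D)$ are all independent.

\subsection{Prior distributions}

The following parameters are a priori independent.

\medskip\noindent\textbf{Basis and scales.}
The basis $\bP$ is uniform on the orthogonal group. The scales $\delta_1^2,\dots,\delta_D^2$ are i.i.d.\ with law $\nu$. The original model uses the shifted inverse gamma law, whose density is proportional to $(1+\delta^2)^{-a-1}e^{-b/(1+\delta^2)}$ with $a,b>0$. Both theorems below hold for any probability measure $\nu$ on $[0,\infty)$.

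\medskip\noindent\textbf{Binary matrix.}
The matrix $\bZ$ has the law \eqref{eq:ibp} restricted to $K\leq D$. The pairs $(\bp_j,\delta_j^2)$ are exchangeable, so the way the rows are ordered has no effect on the joint law of $K$ and $\bY_N$.

\medskip\noindent\textbf{Noise variance.}
The variance $\sigma^2$ has the Jeffreys prior $\dd\sigma^2/\sigma^2$. Any other prior is also allowed, including a point mass. As in the original statement, posterior probabilities are considered only where they are defined, that is, where the marginal likelihood is finite.\footnote{This always holds for fixed $\sigma^2$. Under the Jeffreys prior it holds for almost every $\bY_N$. Indeed, if $g$ is the marginal density for $\sigma=1$, the marginal likelihood is $2\int_0^\infty\sigma^{-ND}g(\bY_N/\sigma)\,\dd\sigma/\sigma$. By Tonelli's theorem, its integral over a shell $0<s\leq\|\bY_N\|\leq t$ is $2\log(t/s)$.}

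\section{Latent dimension: theoretical properties}\label{sec:theory}

\subsection{Inconsistency for arbitrary data}

Define
\begin{equation}\label{eq:constants}
\lambda=\alpha\int(1+\delta^2)^{-1/2}\,\nu(\dd\delta^2)>0,
\qquad
\varepsilon(t)=\frac{t^D/D!}{\sum_{k=0}^D t^k/k!}\quad(t>0).
\end{equation}
Thus $\varepsilon(t)$ is the mass at $D$ of a Poisson law of parameter $t$ restricted to $\{0,\dots,D\}$.

\begin{theorem}\label{th:main}
For every $N$ and every $\bY_N$,
\begin{equation}\label{eq:main}
\Prob[K_N=D\mid\bY_N,\alpha]\ \geq\ \varepsilon(\lambda).
\end{equation}
Hence, along any sequence of datasets,
\begin{align}
\limsup_{N\to\infty}\ \Prob[K_N=k\mid\bY_N,\alpha]&\ \leq\ 1-\varepsilon(\lambda)\ <\ 1\qquad\text{for all }k<D,\label{eq:first}\\
\liminf_{N\to\infty}\ \Prob[K_N=D\mid\bY_N,\alpha]&\ \geq\ \varepsilon(\lambda)\ >\ 0.\label{eq:second}
\end{align}
\end{theorem}
\begin{proof}
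Given in Appendix~\ref{app:main}.
\end{proof}

Eqs.~\eqref{eq:first} and \eqref{eq:second} are the two assertions of Theorem~1 of \citet{elvira2017}. They come with an explicit constant, and the upper limit in the second assertion has become a lower limit. For fixed $\sigma^2$, Appendix~\ref{app:sharp} shows that the same argument gives the exact minimum of the left side of \eqref{eq:main} over all datasets.

\subsection{Severe inconsistency for noisy data}

More can be said when the data contain the noise that the model expects.

\begin{theorem}\label{th:severe}
Fix $\sigma^2>0$. Let $\by_1,\by_2,\dots$ be i.i.d.\ copies of $\by=\mathbf s+\mathbf e$, where $\mathbf e\sim\mathcal N(0,\sigma^2\mathbf I_D)$ and $\mathbf s$ is any random vector independent of $\mathbf e$. Then, almost surely,
\[
\Prob[K_N=D\mid\bY_N,\alpha,\sigma^2]\longrightarrow1\qquad\text{as }N\to\infty.
\]
\end{theorem}
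\begin{proof}
Given in Appendix~\ref{app:severe}.
\end{proof}

Theorem~2 of \citet{elvira2017} says that the posterior probability of $K_N=0$ vanishes almost surely when $\mathbf s=0$. Theorem~\ref{th:severe} contains this statement and shows where the mass goes. In particular, given $\alpha$ and $\sigma^2$, the posterior mode of $K_N$ eventually equals $D$, whatever the dimension of the signal.

\section{Conclusion}\label{sec:conclusion}

The inconsistency of BNP-PCA follows from the product form of its posterior. Each additional component contributes one factor, and no dataset can push this factor below $\lambda$. For noisy data with known noise variance the factor tends to infinity, so that every direction is eventually used.

These results concern a fixed $\alpha$. A prior on the concentration parameter can restore consistency in Dirichlet process mixtures \citep{ascolani2023}. The corresponding question for BNP-PCA, raised by \citet{elvira2017}, is not addressed here.

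\appendix

\section{Inconsistency of the posterior of the latent dimension}\label{app:main}

Integrate out the coefficients in \eqref{eq:model}. Since $\bP$ is orthonormal, the coordinates $\bp_j^T\by_n$ are independent centered Gaussian variables. Their variance is $\sigma^2(1+\delta_j^2)$ if $j\leq K$ and $z_{j,n}=1$, and $\sigma^2$ otherwise. The likelihood is therefore
\begin{equation}\label{eq:lik}
f_\sigma(\bY_N)\prod_{j=1}^K\ \prod_{n:\,z_{j,n}=1}r_{\delta_j}(\bp_j^T\by_n),
\qquad
r_\delta(t)=\frac1{\sqrt{1+\delta^2}}\exp\Big(\frac{\delta^2}{1+\delta^2}\,\frac{t^2}{2\sigma^2}\Big).
\end{equation}
Here $f_\sigma$ is the density of white noise of variance $\sigma^2$, and $r_\delta$ is the ratio of the $\mathcal N(0,\sigma^2(1+\delta^2))$ density to the $\mathcal N(0,\sigma^2)$ density.

Both \eqref{eq:ibp} and \eqref{eq:lik} are products over $j$, so each pair $(\bz_j,\delta_j^2)$ can be integrated out on its own. It leaves the factor $\Lambda(\bp_j)$, where
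\begin{equation}\label{eq:Lambda}
\Lambda(\bp)=\alpha\sum_{\bz\neq0}w(\bz)\int\prod_{n:\,z_n=1}r_\delta(\bp^T\by_n)\ \nu(\dd\delta^2)
\end{equation}
and the dependence on $\sigma^2$ and $\bY_N$ is implicit. Write $\pi_k=\Prob[K_N=k\mid\bY_N,\alpha]$. Bayes' formula and Tonelli's theorem give
\begin{equation}\label{eq:product}
\boxed{\ k!\,\pi_k=\int\Lambda(\bp_1)\cdots\Lambda(\bp_k)\ \dd\mu,\qquad 0\leq k\leq D.\ }
\end{equation}
The positive measure $\mu$ is the prior of $(\bP,\sigma^2)$ multiplied by $f_\sigma(\bY_N)$ and by a normalizing constant. It does not depend on $k$.

In \eqref{eq:Lambda}, keep only the $N$ rows with a single one. Each has weight $1/N$, and $r_\delta\geq(1+\delta^2)^{-1/2}$. Hence $\Lambda\geq\lambda$ everywhere.

The integrand in \eqref{eq:product} has $D-k$ more factors for $\pi_D$ than for $\pi_k$, so $D!\,\pi_D\geq\lambda^{D-k}\,k!\,\pi_k$. Equivalently,
\[
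\frac{\lambda^k}{k!}\,\pi_D\ \geq\ \frac{\lambda^D}{D!}\,\pi_k .
\]
Summing over $k=0,\dots,D$ gives $\pi_D\geq\varepsilon(\lambda)$. For $k<D$ we have $\pi_k\leq1-\pi_D$, and $\lambda$ depends neither on $N$ nor on the data. This proves Theorem~\ref{th:main}.\qed

\section{Severe inconsistency for a signal in white noise}\label{app:severe}

As in \citet{miller2013} and \citet{elvira2017}, the result comes from the divergence of the harmonic series. An elementary inequality takes the place of their law of large numbers for U-statistics.

Write $\Lambda_N$ for \eqref{eq:Lambda} and let $\ell_N=\inf_{\|\bp\|=1}\Lambda_N(\bp)$. Since $\sigma^2$ is fixed, the last paragraph of Appendix~\ref{app:main} applies with $\ell_N$ in place of $\lambda$ and gives $\pi_D\geq\varepsilon(\ell_N)$. As $\varepsilon(t)\to1$ when $t\to\infty$, it suffices to show that $\ell_N\to\infty$ almost surely.

\medskip\noindent\textbf{The mean ratio is at least one.}
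For a unit vector $\bq$, put $u=\bq^T\mathbf s$ and $\xi=\bq^T\mathbf e\sim\mathcal N(0,\sigma^2)$. The function $r_\delta$ is even and convex, and $\xi$ is symmetric and independent of $u$. Thus
\begin{equation}\label{eq:mean}
\E\,r_\delta(\bq^T\by)=\E\,\frac{r_\delta(\xi+u)+r_\delta(\xi-u)}2\ \geq\ \E\,r_\delta(\xi)=1 .
\end{equation}

\medskip\noindent\textbf{Divergence.}
Almost surely, the empirical distribution of an i.i.d.\ sample in $\mathbb R^D$ converges weakly to the common law \citep{varadarajan1958}. Fix such a realization, and suppose that $\ell_N$ does not tend to infinity. By compactness of the sphere, there is a subsequence along which some unit vectors $\bq_N$ converge to a limit $\bq$ while $\Lambda_N(\bq_N)$ stays bounded. All limits in $N$ are now taken along this subsequence. By Slutsky's lemma, the empirical distribution of $(\bq_N^T\by_n)_{n\leq N}$ converges weakly to the law of $\bq^T\by$.

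Fix $\delta^2\geq0$, $M>0$ and an integer $m\geq1$. Put $a_n=\min\{r_\delta(\bq_N^T\by_n),M\}$. The function $\min\{r_\delta,M\}$ is bounded and continuous, so the average $\bar a_N$ of $a_1,\dots,a_N$ tends to $\E\min\{r_\delta(\bq^T\by),M\}$. For $N\geq m$, a row with $m$ ones has weight at least $(m-1)!/N^m$. Hence
\begin{align*}
T_{N,m}(\delta^2)&:=\sum_{\bz\text{ with }m\text{ ones}}w(\bz)\prod_{n:\,z_n=1}r_\delta(\bq_N^T\by_n)\\
&\geq\ \frac1{mN^m}\sum_{n_1,\dots,n_m\text{ distinct}}a_{n_1}\cdots a_{n_m}
\ \geq\ \frac1m\Big(\max\Big\{\bar a_N-\frac{mM}N,\,0\Big\}\Big)^m .
\end{align*}
For the last inequality, sum over one index at a time. Each sum omits fewer than $m$ terms, and each term is at most $M$.

Let $N\to\infty$ and then $M\to\infty$. Monotone convergence and \eqref{eq:mean} give $\liminf_N T_{N,m}(\delta^2)\geq1/m$. Set $T_{N,m}=0$ for $m>N$. By Fatou's lemma,
\[
\liminf_N\Lambda_N(\bq_N)=\liminf_N\ \alpha\sum_{m\geq1}\int T_{N,m}\,\dd\nu\ \geq\ \alpha\sum_{m\geq1}\frac1m=\infty .
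\]
This contradicts the choice of $\bq_N$ and proves Theorem~\ref{th:severe}.\qed

\section{Exact lower bound for a known noise variance}\label{app:sharp}

The rows with $m$ ones have total weight $1/m$. Keeping all rows in \eqref{eq:Lambda} therefore gives
\[
\Lambda\ \geq\ \lambda_N:=\alpha\sum_{m=1}^N\frac1m\int(1+\delta^2)^{-m/2}\,\nu(\dd\delta^2),
\]
and so $\pi_D\geq\varepsilon(\lambda_N)$. If $\sigma^2$ is fixed and $\bY_N=0$, then $\Lambda$ is identically equal to $\lambda_N$, and \eqref{eq:product} reads $\pi_k\propto\lambda_N^k/k!$. Consequently
\[
\min_{\bY_N}\ \Prob[K_N=D\mid\bY_N,\alpha,\sigma^2]=\varepsilon(\lambda_N).
\]
The sequence $\lambda_N$ increases to $-\alpha\int\log\big(1-(1+\delta^2)^{-1/2}\big)\,\nu(\dd\delta^2)$. This limit is finite for the shifted inverse gamma law, because its density is bounded and the integrand is bounded apart from a logarithmic singularity at $0$. The conclusion of Theorem~\ref{th:severe} thus needs some assumption on the data.

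\end{document}
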